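# On the Eigenvectors Behind Linear Analogies: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Korchinski, Karkada, Bahri and Wyart explain relations such as $W_{\text{king}}-W_{\text{man}}+W_{\text{woman}}\approx W_{\text{queen}}$ with a model in which a word is a list of binary attributes. Their theorem diagonalizes the normalized co-occurrence matrix $M$ of this model. Its proof (i) numbers the words in binary, (ii) shows by induction that $M$ is a Kronecker product, and (iii) applies the spectral theory of such products. We replace these three steps by the expansion of a product of $d$ binomials. The resulting proof has one line for the eigenvalue equation and one for completeness, and it covers all values of the parameters. The expansion is classical, and our contribution is the shorter route to the theorem. We also derive the exact analogies of $\log M$ without computing any of its coefficients, for an arbitrary vocabulary.

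## 1. Introduction and Motivation

Word embeddings assign a vector $W_i\in\mathbb R^K$ to each word $i$, and often turn analogies into parallelograms [1]:

$$W_A-W_B+W_C\approx W_D. \tag{1}$$

A tractable way to study this effect is to build the embedding from eigenvectors of $M(i,j)=P(i,j)/(P(i)P(j))$, or of its entrywise logarithm, the pointwise mutual information (PMI) [2]. Here $P(i)$ is the frequency of a word and $P(i,j)$ that of a pair.

Korchinski et al. [3] carry out this program for words described by $d$ independent binary attributes. Their theorem states that products of $d$ two-component eigenvectors, one for each attribute, are eigenvectors of $M$, and that the eigenvalues multiply too. Their account of the bands in the spectrum of $M$, and of the role of the dimension $K$, rests on this statement.

Most of their proof translates between lists of attributes and row numbers. The eigenvalue equation does not depend on how the rows are numbered, so this translation can be omitted. What remains is a sum over all words, which factors into $d$ sums of two terms.

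## 2. Our Contributions

(1). We prove the theorem of [3] in full from the distributive law (Section 5). The proof uses no ordering of the vocabulary, no block matrices and no property of Kronecker products. It also shows that the eigenvectors form an orthonormal basis.

(2). We read off two exact consequences for the resulting embeddings. Analogies hold *multiplicatively* for every $K$, and the error in Eq. 1 has a closed form.

(3). We obtain Results 1–3 of [3] on the PMI from a single formula (Section 6). The same argument covers pruned vocabularies and correlated attributes.

## 3. Related Work

The closest work is [3, Section 5 and Appendix A1], to which the model and the theorem are due. The proof given there introduces an index map, a recursion for that map, and a sequence of partial matrices. An induction identifies these matrices with Kronecker products. The conclusion then follows from the mixed-product rule $(X\otimes Y)(u\otimes v)=Xu\otimes Yv$ [4].

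Later work treats related matrices by harmonic analysis. Karkada et al. [5] use Walsh characters for a model with both binary and seasonal attributes. Storan et al. [6] derive embeddings from group representations, with the Boolean cube as one case. The characters of the cube diagonalize exactly those matrices that are invariant under flipping any attribute in both words. This invariance fails for $M$ as soon as an attribute with nonzero signal has unequally frequent values, so characters give only the symmetric case of the theorem.

Factoring a sum over a product set is an old idea. It is the computation underneath the mixed-product rule. It is also the usual way to find the eigenfunctions of the noise operator on the cube [7, Section 2.4], which is $2^{-d}M$ when all attributes are symmetric and equally strong. We borrow that computation, which needs no symmetry.

For the PMI, the passage from linear relations among rows to linear relations among embeddings appears in [8, 9, 10]. Section 6 keeps the idea of [3] that the relevant eigenvectors are affine, and shortens its justification.

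## 4. The attribute model

We identify a word with its list of attributes, $i=(i_1,\dots,i_d)\in\{+1,-1\}^d$. Vectors and matrices are indexed by these lists. Attribute $k$ equals $+1$ with probability $p_k\in(0,1/2]$, independently of the others. The model of [3] is

$$M(i,j)=\prod_{k=1}^d P^{(k)}(i_k,j_k),\qquad 
P^{(k)}=\begin{pmatrix}1+s_k&1-q_ks_k\\ 1-q_ks_k&1+q_k^2s_k\end{pmatrix}. \tag{2}$$

Here $s_k\in[0,1]$ is the signal strength, $q_k=p_k/(1-p_k)$, and the rows and columns of $P^{(k)}$ are labeled $+1,-1$.

Given $K$ orthonormal eigenvectors $v_1,\dots,v_K$ of a symmetric target matrix, with eigenvalues $\lambda_1,\dots,\lambda_K$, the embedding is

$$W_i=\Big(\sqrt{|\lambda_1|}\,v_1(i),\ \dots,\ \sqrt{|\lambda_K|}\,v_K(i)\Big). \tag{3}$$

One usually keeps the largest eigenvalues, but we allow any selection. Four words form an *analogy* if $A-B+C=D$ as lists of attributes.

## 5. Embeddings from the co-occurrence matrix

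Each $P^{(k)}$ is a real symmetric $2\times2$ matrix. It therefore has orthonormal eigenvectors $v^{(k)}_+,v^{(k)}_-$, with eigenvalues $\lambda^{(k)}_+,\lambda^{(k)}_-$. Appendix A1 lists them, although the proof does not need their values.

**Theorem** (Korchinski et al. [3]): For $S=(a_1,\dots,a_d)\in\{+,-\}^d$, set

$$v_S(i)=\prod_{k=1}^d v^{(k)}_{a_k}(i_k),\qquad \lambda_S=\prod_{k=1}^d\lambda^{(k)}_{a_k}. \tag{4}$$

In Kronecker notation, $v_S=v^{(1)}_{a_1}\otimes\cdots\otimes v^{(d)}_{a_d}$. Then $Mv_S=\lambda_Sv_S$. Moreover, the $v_S$ form an orthonormal basis, so the $\lambda_S$ are all the eigenvalues of $M$, counted with multiplicity.

**Proof:** To expand a product of $d$ binomials, one picks a term from each factor in every possible way. Thus, for any real functions $h_k$ on $\{+1,-1\}$,

$$\sum_{j\in\{\pm1\}^d}\ \prod_{k}h_k(j_k)=\prod_{k}\ \sum_{b=\pm1}h_k(b). \tag{5}$$

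Fix a word $i$ and take $h_k(b)=P^{(k)}(i_k,b)\,v^{(k)}_{a_k}(b)$. Then

$$(Mv_S)(i)=\prod_k\sum_{b=\pm1}P^{(k)}(i_k,b)\,v^{(k)}_{a_k}(b)=\prod_k\lambda^{(k)}_{a_k}v^{(k)}_{a_k}(i_k)=\lambda_S\,v_S(i). \tag{6}$$

For $S'=(a'_1,\dots,a'_d)$, take instead $h_k(b)=v^{(k)}_{a_k}(b)\,v^{(k)}_{a'_k}(b)$. Then

$$v_S\cdot v_{S'}=\prod_k\big(v^{(k)}_{a_k}\cdot v^{(k)}_{a'_k}\big)=\delta_{S,S'}. \tag{7}$$

These $2^d$ orthonormal vectors lie in a space of dimension $2^d$, so they form a basis. $\blacksquare$

This is the entire proof. It allows asymmetric attributes, strong signals, and repeated or zero eigenvalues. We now turn to its consequences for embeddings built from the $v_S$.

**Multiplicative analogies:** In an analogy, $A_k+C_k=B_k+D_k$ for each $k$. Two signs are determined up to order by their sum, so $(B_k,D_k)$ is a rearrangement of $(A_k,C_k)$. By Eq. 4, the products $v_S(A)v_S(C)$ and $v_S(B)v_S(D)$ then consist of the same factors. Writing $\odot$ for the entrywise product in the coordinates of Eq. 3, we get

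$$W_A\odot W_C=W_B\odot W_D \tag{8}$$

for every $K$ and all $s_k,q_k$.

**Error of the linear analogy:** Suppose that $A,B,C,D$ take the values $(+,-)$, $(-,-)$, $(-,+)$, $(+,+)$ on two attributes $k,l$, and agree elsewhere. Put $\Delta^{(k)}_a=v^{(k)}_a(+1)-v^{(k)}_a(-1)$. Factoring the four terms given by Eq. 4 yields

$$v_S(A)-v_S(B)+v_S(C)-v_S(D)=-\Delta^{(k)}_{a_k}\Delta^{(l)}_{a_l}\prod_{m\ne k,l}v^{(m)}_{a_m}(A_m). \tag{9}$$

If every $q_m=1$, we may take $v^{(m)}_\pm=(1,\pm1)^\top/\sqrt2$, with eigenvalues $2$ and $2s_m$. Then $\Delta^{(m)}_+=0$ and $\Delta^{(m)}_-=\sqrt2$. Squaring Eq. 9, multiplying by $\lambda_S$ and summing gives

$$\|W_A-W_B+W_C-W_D\|^2=16\sum_{\substack{S\text{ retained}\\ a_k=a_l=-}}\ \prod_{m:\,a_m=-}s_m. \tag{10}$$

In this symmetric case, the parallelogram closes exactly if and only if no retained mode with nonzero eigenvalue involves both attributes. The harmful effect of such mixed modes is discussed in [3, 6].

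## 6. Embeddings from the PMI matrix

Assume $q_ks_k<1$ for all $k$, so that $\log M$ is finite. Let the vocabulary $\mathcal V$ be any nonempty subset of the cube, and let $L(i,j)=\log M(i,j)$ for $i,j\in\mathcal V$. For every vector $v$,

$$(Lv)(i)=\sum_{k=1}^d\Big[\sum_{j\in\mathcal V}v(j)\log P^{(k)}(i_k,j_k)\Big]. \tag{11}$$

The $k$th bracket depends on $i$ only through the sign $i_k$, and every function on two points is affine. Hence $Lv$ is an affine function of the attributes. Results 1–3 of [3] follow at once.

**Result 1:** $\operatorname{rank}L\le d+1$, because the affine functions are spanned by $1,i_1,\dots,i_d$.

**Result 2:** An eigenvector with eigenvalue $\lambda\ne0$ is affine, because it equals $Lv/\lambda$.

**Result 3:** Every analogy in $\mathcal V$ satisfies $W_A-W_B+W_C=W_D$, for every $K$. Indeed, each coordinate in Eq. 3 is either zero or affine by Result 2, and affine maps preserve the relation $A-B+C=D$.

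## 7. Discussion

Independence makes each entry of $M$ a product over attributes, and each entry of the PMI a sum over attributes. As a result, $M$ maps product functions to product functions (Eq. 6), while the PMI maps every vector to a sum of one-attribute functions (Eq. 11). This accounts for the eigenvectors of both matrices. It also explains why analogies are multiplicative for the first and linear for the second.

### Limitations

The simplification consists in removing the reduction to Kronecker products. Once that is done, Eq. 6 is the classical product computation credited in Section 3, and we do not claim to have found a new or shorter form of that computation.

The theorem, like the original, requires all $2^d$ words. Result 3 gives an exact vector identity, but distinct words may share an embedding when $K$ is small. We do not revisit the noise estimates or the experiments of [3].

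## Appendices

### A1. The $2\times2$ eigenproblem

Drop the index $k$, and set $\mu=1+s(1+q^2)/2$. Choose $r\ge0$ and $\theta$ such that

$$r\cos2\theta=s(1-q^2)/2,\qquad r\sin2\theta=1-qs.$$

Then

$$P=\mu I+r\begin{pmatrix}\cos2\theta&\sin2\theta\\ \sin2\theta&-\cos2\theta\end{pmatrix}.$$

The last matrix is the reflection across the line at angle $\theta$. Therefore

$$\lambda_\pm=\mu\pm r,\qquad v_+=(\cos\theta,\sin\theta)^\top,\qquad v_-=(\sin\theta,-\cos\theta)^\top.$$

For $q=1$ we may take $\theta=\pi/4$ and $r=1-s$, which gives the values used in Eq. 10.

**Example with $d=2$:** For $q_1=q_2=1$, the full embedding is

$$W_i=\big(1,\ \sqrt{s_1}\,i_1,\ \sqrt{s_2}\,i_2,\ \sqrt{s_1s_2}\,i_1i_2\big).$$

Take king $=(+,-)$, man $=(-,-)$, woman $=(-,+)$ and queen $=(+,+)$. In agreement with Eqs. 8 and 10,

$$W_{\text{king}}\odot W_{\text{woman}}=W_{\text{man}}\odot W_{\text{queen}}=(1,-s_1,-s_2,s_1s_2),$$

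$$W_{\text{king}}-W_{\text{man}}+W_{\text{woman}}-W_{\text{queen}}=(0,0,0,-4\sqrt{s_1s_2}).$$

### A2. Attributes with more than two values

Let attribute $k$ take $n_k$ values, and let $P^{(k)}$ be any real symmetric $n_k\times n_k$ matrix. Eqs. 5–7 remain valid when $b$ runs over these values and $a_k$ runs over an orthonormal eigenbasis of $P^{(k)}$. They produce $\prod_kn_k$ orthonormal eigenvectors, which is the number of words. The theorem thus also holds for the model with neutral attributes in [3, Appendix A3].

### A3. Correlated attributes

After neglecting second-order corrections to the normalization, [3, Appendix A5] arrives at the matrix

$$L(i,j)=\sum_{k,l}\log(1+s_{kl}\,i_kj_l),\qquad s_{kl}=s_{lk},\quad |s_{kl}|<1.$$

For this matrix, the $k$th bracket of Eq. 11 becomes $\sum_{j\in\mathcal V}v(j)\sum_l\log(1+s_{kl}\,i_kj_l)$. It still depends on $i$ only through $i_k$. Results 1–3 therefore hold on every vocabulary, with the same proofs.
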